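\documentclass[technote]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\rk}{\mathrm{rk}}
\newcommand{\GF}{\mathrm{GF}}
\newcommand{\gb}[2]{\genfrac{[}{]}{0pt}{}{#1}{#2}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cW}{\mathcal{W}}

\begin{document}
\title{A Short Proof of the Decoder Error Bound for Maximum Rank
Distance Codes, with the Optimal Constant}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a maximum rank distance (MRD) code of $m\times n$ matrices
over $\GF(q)$, $n\le m$, with error correction capability $t$, and
suppose that errors of equal rank are equiprobable. Gadouleau and Yan
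proved that a bounded rank distance decoder returns a wrong codeword
with probability less than $K_q^{-2}q^{-t^2}$, where
$K_q=\prod_{i\ge1}(1-q^{-i})$. We give a short proof, based on one
union bound over the subspaces on which the received matrix may agree
with a wrong codeword. It treats all error ranks at once and applies
to every code, linear or not. It also lowers the constant to
$K_q^{-1}$, the smallest one valid for all $m$, $n$, and $t$.
\end{abstract}

\section{Introduction}\label{sec:intro}

The theory of codes in the rank metric goes back to Delsarte
\cite{delsarte}, Gabidulin \cite{gabidulin}, and Roth \cite{roth},
who found a Singleton bound for this metric and constructed codes
meeting it. Such maximum rank distance (MRD) codes are used against
crisscross errors in storage \cite{roth} and against corrupted
packets in network coding \cite{silva}.

When the rank of the error exceeds the error correction capability
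$t$, a bounded rank distance decoder may output a wrong codeword. The
probability of this event is the decoder error probability (DEP). For
MRD codes of $m\times n$ matrices over $\GF(q)$ with $n\le m$, and
for errors uniformly distributed among the matrices of a given rank,
Gadouleau and Yan \cite[Proposition~6]{gy08} showed that the DEP is
less than $K_q^{-2}q^{-t^2}$, where
$K_q=\prod_{i=1}^{\infty}(1-q^{-i})$. Their proof is modeled on that
of McEliece and Swanson \cite{mceliece} for the Hamming metric. It
bounds the rank distribution of translates and restrictions of the
code, and counts decodable words in two separate ranges of the error
rank. The harder range requires a count of matrix completions and the
$q$-Vandermonde identity.

A second proof appears in \cite[Proposition~1]{gy09}. It covers
arbitrary codes and, in the spirit of Tolhuizen \cite{tolhuizen},
assumes only that errors with the same row space are equiprobable. It
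expands the DEP according to the row spaces of the codewords, and
then bounds it by a double sum involving sizes of constant-rank codes
and intersection numbers of spheres. The exponent is refined there,
while the constant remains $K_q^{-2}$.

In this paper, we prove these exponential bounds directly. A decoder
error forces the received matrix to agree with a wrong codeword on a
subspace of codimension $t$. Once this subspace is fixed, the values
of the received matrix on some of its basis vectors leave only one
candidate codeword, and the values on the others must match that
candidate by chance. Adding over the subspaces shows that the DEP is
less than $K_q^{-1}q^{-t^2}$, for every code with $n\le m$ and under
the weaker channel assumption of \cite{gy09}.

Three comments relate this argument to earlier work.
\begin{enumerate}
\item The whole proof consists of Lemmas~\ref{lem:product}
and~\ref{lem:agree} and a union bound. It uses no rank distribution,
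intersection number, or summation identity, and no result of
\cite{gy08,gy09}.

\item Nothing is lost by the shortcut. We obtain the refined exponent
of \cite{gy09}, and also the two rank-dependent bounds of
\cite[Proposition~5]{gy08}.

\item The ingredients are familiar. The count of independent tuples
in Lemma~\ref{lem:agree} is the one behind \cite[Lemma~6]{gy08}, and
a union over subspaces bounds the volume of a ball in
\cite[Lemma~9]{gy08}. Agreement on subspaces is also used in list
decoding; see, for example, \cite[Theorem~1]{wachter}. Our
contribution is to restrict the \emph{random error} to the subspace
of agreement before counting anything. To our knowledge, this
argument and the constant $K_q^{-1}$ are new.
\end{enumerate}

Section~\ref{sec:prelim} fixes the notation and the channel model.
Section~\ref{sec:comb} contains an estimate for a product, and
Section~\ref{sec:agree} bounds the probability of agreement on one
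subspace. Section~\ref{sec:perf} derives the bounds on the DEP and
shows that the constant is optimal.

\section{Preliminaries}\label{sec:prelim}

Throughout, $1\le d\le n\le m$, and $\cC\subseteq\GF(q)^{m\times n}$
is a code, not necessarily linear, with minimum rank distance $d$.
Thus $\rk(\bC-\bC')\ge d$ for distinct codewords $\bC$ and $\bC'$.
Codes in $\GF(q^m)^n$ are brought to this form by expanding each
coordinate in a basis over $\GF(q)$. We set
\[
 r=d-1,\quad k=n-r,\quad t=\lfloor r/2\rfloor,\quad s=r-t,
\]
so that $n-t=k+s$ and $d-t=s+1$.

Matrices act on the column vectors of $\GF(q)^n$. Two matrices
\emph{agree} on a subspace if it lies in the kernel of their
difference. If two codewords agree on a subspace of dimension $k$,
their difference has rank at most $n-k<d$, so they are equal. In
other words, \emph{a codeword is determined by its values on any $k$
linearly independent vectors}. In particular $|\cC|\le q^{mk}$, and
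$\cC$ is MRD when equality holds.

For $0\le j\le m$, there are $A(m,j)=\prod_{i=0}^{j-1}(q^m-q^i)$
linearly independent $j$-tuples in $\GF(q)^m$, with $A(m,0)=1$. The
space $\GF(q)^n$ has $\gb{n}{t}=A(n,t)/A(t,t)$ subspaces of dimension
$t$, and as many of dimension $n-t$. The number of matrices of rank
$t$ is $N_t=\gb{n}{t}A(m,t)$, and a ball of radius $t$ has volume
$V_t=N_0+\dots+N_t$.

The channel adds an error $\bE$ to the transmitted codeword. We
assume that errors with the same row space, or equivalently with the
same kernel, are equiprobable. This holds in particular if errors
with the same rank are equiprobable. The decoder outputs the unique
codeword within rank distance $t$ of the received matrix if there is
one, and reports a failure otherwise. After translating the code, we
may assume that $\mathbf{0}\in\cC$ is transmitted. A decoder error
then occurs exactly when $\rk(\bE-\bC)\le t$ for some nonzero
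$\bC\in\cC$. We write $P_E(t;u)$ for its probability given
$\rk(\bE)=u$. By the triangle inequality, $P_E(t;u)=0$ for $u<d-t$.

\section{A Combinatorial Estimate}\label{sec:comb}

For $s\le j\le m$, we have
\begin{equation}\label{eq:ratio}
 \frac{A(m,j-s)}{A(m,j)}
 =q^{-ms}\prod_{i=m-j+1}^{m-j+s}(1-q^{-i})^{-1}.
\end{equation}
This ratio is therefore nondecreasing in $j$.

\begin{lemma}\label{lem:product}
For $s\le v\le n-t$,
\[
 \gb{n}{t}\frac{A(m,v-s)}{A(m,v)}<K_q^{-1}q^{t(n-t)-ms}.
\]
\end{lemma}

\begin{IEEEproof}
Since $A(n,t)\le q^{nt}$, we have
$\gb{n}{t}\le q^{t(n-t)}\prod_{i=1}^{t}(1-q^{-i})^{-1}$. Multiply
this by (\ref{eq:ratio}) with $j=v$. As $m-v\ge t$, no index $i$
occurs in both products, so together they form a finite subproduct
of $K_q^{-1}$.
\end{IEEEproof}

\section{Agreement with a Codeword}\label{sec:agree}

We next bound the probability that the error looks like a nonzero
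codeword on a prescribed subspace.

\begin{lemma}[Agreement on a fixed subspace]\label{lem:agree}
Let $d-t\le u\le n$ and $v=\min\{u,n-t\}$. Let $\cL$ and $\cW$ be
subspaces of $\GF(q)^n$ with dimensions $n-u$ and $n-t$,
respectively. If $\bE$ is uniform among the matrices with kernel
$\cL$, then it agrees on $\cW$ with some nonzero codeword with
probability at most $A(m,v-s)/A(m,v)$.
\end{lemma}

\begin{IEEEproof}
Let $j=\dim\cW-\dim(\cW\cap\cL)$. This is the rank of $\bE$ on $\cW$,
so $j\le v$. Choose a basis $\bw_1,\dots,\bw_{k+s}$ of $\cW$ in which
the vectors with index greater than $j$ span $\cW\cap\cL$, and put
$\by_i=\bE\bw_i$. Then $\by_1,\dots,\by_j$ are linearly independent
and the other $\by_i$ are zero. The tuple $(\by_1,\dots,\by_j)$ is
uniform over its $A(m,j)$ possible values, because $\bG\bE$ is
distributed as $\bE$ for every invertible $\bG$, and invertible
matrices act transitively on independent $j$-tuples.

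Suppose a nonzero codeword $\bC$ agrees with $\bE$ on $\cW$. It
cannot vanish on $k$ basis vectors, so $j>s$. Its values on the $k$
basis vectors other than $\bw_{j-s+1},\dots,\bw_j$ are
$\by_1,\dots,\by_{j-s}$ and zeros. Hence $\by_1,\dots,\by_{j-s}$
determine $\bC$, which in turn determines $\by_{j-s+1},\dots,\by_j$.
Agreement therefore occurs for at most $A(m,j-s)$ of the $A(m,j)$
tuples. The claim follows since (\ref{eq:ratio}) is nondecreasing and
$j\le v$.
\end{IEEEproof}

\section{Performance of MRD Codes}\label{sec:perf}

\subsection{Upper bounds}

The bounds of this subsection hold for any code and channel as in
Section~\ref{sec:prelim}, and hence for all linear and nonlinear MRD
codes.

\begin{proposition}\label{prop:union}
For $d-t\le u\le n$ and $v=\min\{u,n-t\}$,
\begin{equation}\label{eq:union}
 P_E(t;u)\le\gb{n}{t}\frac{A(m,v-s)}{A(m,v)}.
\end{equation}
\end{proposition}

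\begin{IEEEproof}
Condition on the kernel of $\bE$. If $\rk(\bE-\bC)\le t$, then $\bE$
and $\bC$ agree on one of the $\gb{n}{t}$ subspaces of dimension
$n-t$. Apply Lemma~\ref{lem:agree} to each of these subspaces and
add.
\end{IEEEproof}

The main result is now immediate.

\begin{proposition}\label{prop:main}
Let $n\le m$, and let errors with the same row space be equiprobable.
For every code in $\GF(q)^{m\times n}$ with minimum rank distance $d$
and $t=\lfloor(d-1)/2\rfloor$, and for every error rank $u$,
\[
 P_E(t;u)<K_q^{-1}q^{-t(m-n+t)-m(d-1-2t)}\le K_q^{-1}q^{-t^2}.
\]
The unconditional DEP satisfies the same bounds.
\end{proposition}

\begin{IEEEproof}
We may assume $u\ge d-t$. Combine Proposition~\ref{prop:union} with
Lemma~\ref{lem:product}, and note that
$t(n-t)-ms=-t(m-n+t)-m(d-1-2t)$. The last assertion follows by
averaging over $u$.
\end{IEEEproof}

As $K_q<1$, this proves \cite[Proposition~6 and Corollary~3]{gy08}
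with a smaller constant. The two rank-dependent bounds of \cite{gy08}
are also consequences of (\ref{eq:union}).

\begin{corollary}\label{cor:rank}
For $d\le u\le n$,
\begin{equation}\label{eq:large}
 P_E(t;u)\le\frac{A(m,u-r)}{A(m,u)}N_t,
\end{equation}
and for $d-t\le u<d$,
\begin{equation}\label{eq:small}
 P_E(t;u)<\frac{q^2}{q^2-1}\,\frac{(q^m-1)^{u-r}}{A(m,u)}N_t.
\end{equation}
\end{corollary}

\begin{IEEEproof}
Since (\ref{eq:ratio}) is nondecreasing, (\ref{eq:union}) gives
$P_E(t;u)\le\gb{n}{t}A(m,u-r+t)/A(m,u)$. If $u\ge d$, then
$A(m,u-r+t)\le A(m,u-r)A(m,t)$ factor by factor, which yields
(\ref{eq:large}).

If $d-t\le u<d$, then $u\le r$ and $t\ge1$. Thus
$A(m,u-r+t)\le q^{m(u-r+t)}\le(q^m-1)^{u-r}q^{mt}$. Moreover
$m\ge2t+1\ge t+2$, so
\[
 \frac{A(m,t)}{q^{mt}}\ge1-\sum_{i=0}^{t-1}q^{i-m}
 >1-q^{t-m}\ge1-q^{-2}.
\]
These two estimates yield (\ref{eq:small}).
\end{IEEEproof}

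In \cite[Proposition~5]{gy08}, both bounds are stated with $V_t$ in
place of $N_t$ and with strict inequality. For $t\ge1$ that form
follows from $N_t<V_t$. For $t=0$ we have $N_0=V_0$, and
(\ref{eq:large}) cannot be made strict: both sides equal $1$ when
$\cC$ is the whole space.

\subsection{Optimality of the constant}

For MRD codes and the least error rank that can cause a decoder
error, the same count is exact. The resulting formula is equivalent
to the one given by \cite[Proposition~2]{gy09}; we derive it here for
completeness.

\begin{proposition}\label{prop:exact}
If $\cC$ is MRD, then
\begin{equation}\label{eq:exact}
 P_E(t;d-t)=q^{t(d-t)}\gb{k-1+t}{t}\frac{q^m-1}{A(m,d-t)}.
\end{equation}
\end{proposition}

\begin{IEEEproof}
We keep the notation of the proof of Lemma~\ref{lem:agree}, with
$u=d-t=s+1$ and $\dim\cL=k-1+t$. Agreement on $\cW$ requires $j=s+1$,
that is, $\mathcal{Z}=\cW\cap\cL$ must have dimension $k-1$. There
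are $\gb{k-1+t}{t}$ choices for $\mathcal{Z}$ in $\cL$. For each of
them there are $q^{t(d-t)}$ choices for $\cW$, since
$\cW/\mathcal{Z}$ is any complement of the $t$-dimensional space
$\cL/\mathcal{Z}$ in the $d$-dimensional space $\GF(q)^n/\mathcal{Z}$.

Fix such a $\cW$. Because $|\cC|=q^{mk}$, every assignment of values
to $k$ independent vectors is realized by a codeword. So for each
$\by_1\ne\mathbf{0}$, some codeword $\bC$ vanishes on $\mathcal{Z}$
and maps $\bw_1$ to $\by_1$. Its rank is at least $d$, so its kernel
is exactly $\mathcal{Z}$, and $\bC\bw_1,\dots,\bC\bw_{s+1}$ are
independent. Hence exactly $q^m-1$ of the $A(m,d-t)$ tuples give
agreement.

Finally, the events for different $\cW$ are disjoint. The nonzero
codeword $\bC$ within distance $t$ of $\bE$ is unique, and
$\rk(\bE-\bC)\ge d-u=t$ forces $\cW=\ker(\bE-\bC)$.
\end{IEEEproof}

\begin{corollary}\label{cor:sharp}
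Fix $q$. If $c$ is a constant such that $P_E(t;u)\le c\,q^{-t^2}$ for
all MRD codes over $\GF(q)$ with $n\le m$ and all $u$, then
$c\ge K_q^{-1}$.
\end{corollary}

\begin{IEEEproof}
MRD codes exist for all $1\le d\le n\le m$
\cite{delsarte,gabidulin,roth}. Fix $t$, take $d=2t+1$, and let $m=n$
tend to infinity. Then $k-1+t=n-t-1$, and
\[
 \gb{n-t-1}{t}\sim\frac{q^{t(n-2t-1)}}{\prod_{i=1}^t(1-q^{-i})},
 \qquad
 \frac{q^n-1}{A(n,t+1)}\sim q^{-nt}.
\]
By (\ref{eq:exact}), $q^{t^2}P_E(t;t+1)$ tends to
$\prod_{i=1}^t(1-q^{-i})^{-1}$. Thus $c$ is at least this product for
every $t$, and so $c\ge K_q^{-1}$.
\end{IEEEproof}

\end{document}
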